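\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\fD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\prwd}{p^{\mathrm{rwd}}}
\newcommand{\pbest}{p^{\mathrm{best}}}
\newcommand{\pls}{p^{\mathrm{ls}}}
\renewcommand{\epsilon}{\varepsilon}

\title{Repeated Optimal Stopping with Up-to-Date Baselines:\\ Per-Round Guarantees and Tight Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
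\maketitle

\begin{abstract}
In repeated optimal stopping, a learner faces $T$ independent copies of a stopping instance with $n$ variables and an unknown distribution. Harada, Kawase, and Sumita showed that, under full feedback, a learner can have regret $O(\sqrt{\kappa T\log T})$ while matching, with high probability in each round, a baseline that is denied the most recent half of the data. Here $\kappa=n$ for a fixed arrival order, and $\kappa$ is exponential in $n$ for random order. We remove this restriction on the baseline and determine the price of doing so.
First, for the reward, best-choice, last-success and ski-rental objectives, we match an arbitrary baseline trained on \emph{all} past rounds. The regret is $\tilde O(\sqrt{\kappa T})$ in general and $\tilde O(\sqrt{nT})$ for every known order distribution, including random order.
Second, if the baseline ignores only the last $\tilde O(\sqrt t)$ rounds before round $t$, we obtain regret $\tilde O(\sqrt T)$ for every bounded profit function and every known order distribution.
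Third, we prove matching lower bounds. For the repeated prophet inequality with failure probability $T^{-3}$, the optimal regret is $\Theta(\sqrt{nT\log T})$ against up-to-date baselines, and it falls to $\Theta(\sqrt{T\log T})$ once the baseline ignores the last $\sqrt n\log T$ rounds.
\end{abstract}

\section{Introduction}

A seller who meets a new sequence of offers every day usually has an acceptance rule in place already, and that rule may be retrained every night. A learning algorithm that replaces such a baseline should meet two requirements. In the long run it should approach the best stopping rule, and on no single day should its expected profit fall below that of the baseline.

Harada, Kawase, and Sumita~\cite{HKS25} showed that these requirements are compatible under full feedback if the second is imposed with high probability. Their main theorem, however, compares round $t$ with the baseline of round $\lfloor (t+1)/2\rfloor$, because their learner tests the baseline on data that the baseline has not seen. They note that the delay can be avoided for baselines from a small class, such as threshold rules~\cite[Remark~12]{HKS25}. A general baseline cannot be evaluated on its own training data, so a different method is needed.

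We show that the delay can be removed for arbitrary baselines. Our learner follows the baseline within the round and overrules it only at a step where a confidence bound proves that this does no harm. For the prophet inequality the resulting regret has a factor $\sqrt n$, which we prove to be necessary. We then show that a delay far shorter than $t/2$ eliminates this factor, and also eliminates all structural assumptions on the profit function.

\subsection{Settings}

We use the full-feedback model of~\cite{HKS25}. An instance consists of $\fD=(D_1,\dots,D_n;\Pi)$ and a known Borel function $p\colon[0,1]^n\times[n+1]\to[0,B]$. In each round, values $Y_j\sim D_j$ in $[0,1]$ and a permutation $\pi\sim\Pi$ are drawn independently. Step $i$ reveals $\pi(i)$ and $X_i=Y_{\pi(i)}$. An \emph{online algorithm} is a possibly randomized stopping time $\sigma\in[n+1]$, and it earns $p(\bX,\sigma)$. The value $n+1$ means that every variable is rejected. The whole pair $(\bX,\pi)$ is revealed after the round. A cost function $c$ is handled by taking $p=B-c$.

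The distributions $D_j$ are unknown. We say that the order model is \emph{known} if the learner is given $\Pi$, as in the adversarial (fixed) order, i.i.d.\ and random order models. In this case we put $K=0$ and $\kappa=n$. Otherwise, the learner is given an upper bound $K$ on the support size $|\Pi|$, and we put $\kappa=\min(nK,e\,n!)$.

\subsection{Baseline Guarantee and Regret}

Let $h(\fD)$ be the expected profit of an online algorithm $h$ in a fresh round, and let $\opt(\fD)=\sup_h h(\fD)$. A \emph{learner} chooses an online algorithm $h_t$ from the first $t-1$ rounds and its own coins. Its \emph{regret} is
\[
\E\Big[\sum_{t=1}^T\big(\opt(\fD)-h_t(\fD)\big)\Big].
\]
A \emph{baseline} is another such sequence $(g_t)_{t\in[T]}$. It has \emph{lag} $\ell_t$ in round $t$ if $g_t$ is determined by the first $\max(0,t-1-\ell_t)$ rounds. Lag $0$ is no restriction. We want $h_t(\fD)\ge g_t(\fD)$, with no additive slack, with high probability.

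A \emph{replay learner} has no description of the baseline. In round $t$ it may run $g_1,\dots,g_t$ on the $t-1$ recorded sequences, and it may watch their decisions on the current sequence as it unfolds. All our learners, like that of~\cite{HKS25}, are of this kind.

\subsection{Related Work}

The closest result is~\cite[Theorem~15]{HKS25}. It assumes that $p$ is monotone and that an (essentially) threshold algorithm is optimal. With $\kappa_{n,\Pi}=\min(n|\Pi|,e\,n!)$, it gives regret $O(B\sqrt{\kappa_{n,\Pi}T\log T})$ and failure probability $2t^{-\kappa_{n,\Pi}}$ in round $t$, against baselines of lag $\lfloor t/2\rfloor$. That paper also refines $\kappa_{n,\Pi}$ to $n2^{n-1}$ for random order, obtains $O(\sqrt T\log T)$ for the prophet inequality with failure probability $2/t$, and proves a lower bound of $\Omega(\sqrt T)$.

More is known when there is no baseline. Guo et al.~\cite{Guo} studied learning over product distributions, and Jin et al.~\cite{Jin} showed that the sample complexity of the fixed-order prophet inequality does not depend on $n$. Under semi-bandit feedback, Wang~\cite{Wang} obtained regret $\tilde O(\sqrt T)$ for that problem. Harada, Kawase, and Sumita~\cite{HKS26} obtained $\tilde O(\sqrt{nT})$ for a wide class that includes best choice with a known order distribution. These results give no per-round guarantee.

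We borrow several ideas. The analysis of our confidence values, through level sets and a telescoping sum of variances, is essentially that of~\cite{HKS26} (see also~\cite{Azar}); we need it in two-sided form and for unknown $\Pi$. Our analysis of the empirical dynamic program adapts the backward martingale of~\cite{Jin}. Deferring to a baseline where the model is uncertain is a principle of safe policy improvement~\cite{Petrik,Laroche}. Our test statistic is a martingale control variate, as in dual methods for stopping~\cite{Rogers,HK}. Our hard instances have slowly decreasing values, like the example that Wang~\cite{Wang} gives against one optimistic algorithm. They hide information in random polynomials, as in secret sharing~\cite{Shamir} and Bayesian adaptive data analysis~\cite{Elder}.

\subsection{Hardness Results}

By~\cite{Jin,Wang}, learning the prophet inequality requires no polynomial dependence on $n$. An up-to-date baseline changes this.

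\begin{theorem}[informal statement of Theorem~\ref{thm:lower}]
For the repeated prophet inequality with small failure probability $\delta$, the regret must be
(i)~$\Omega(\sqrt{nT\log(1/\delta)})$ against one fixed, fully known baseline of lag $0$,
(ii)~$\Omega(\sqrt{T\log(1/\delta)})$ against a baseline that ignores all data, and
(iii)~$\Omega(\sqrt{nT\log(1/\delta)}/(\ell+1))$ for replay learners against baselines of lag $\ell$.
\end{theorem}

\subsection{Positive Results}

Throughout, $\delta\in(0,1)$ and $L=\ln(20nT/\delta)$. The \emph{regular} profit functions, defined in Section~\ref{sec:prelim}, include all four objectives treated in~\cite{HKS25}.

\begin{theorem}[informal statement of Theorem~\ref{thm:main}]
We can ensure $h_t(\fD)\ge g_t(\fD)$ for all $t\in[T]$ with probability at least $1-\delta$, with regret
(a)~$\tilde O(B\sqrt{\kappa T})$ for regular $p$ and lag $0$,
(b)~$O(B\sqrt{(K+L)T})$ for arbitrary $p$ and lag $\sqrt{tL}$, and
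(c)~$\tilde O(B\sqrt T+B\sqrt{nT}/\ell)$ for regular $p$, a known order model and lag $\ell\ge1$.
Here $\tilde O$ hides powers of $L$.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Regret bounds, up to a factor $O(B)$. The last two columns have total failure probability $\delta$.}
\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
Problem & Lag $\lfloor t/2\rfloor$ \cite{HKS25} & Lag $0$ & Lag $\sqrt{tL}$\\
\midrule
Prophet inequality & $\sqrt T\log T$ & $\sqrt{nTL}$ & $\sqrt{TL}$\\
Prophet secretary & $\sqrt{n2^nT\log T}$ & $\sqrt{nTL}$ & $\sqrt{TL}$\\
Best choice, last success (fixed order) & $\sqrt{nT\log T}$ & $\sqrt{nT}\,L^2$ & $\sqrt{TL}$\\
Best choice (random order) & $\sqrt{n2^nT\log T}$ & $\sqrt{nT}\,L^2$ & $\sqrt{TL}$\\
Ski rental (fixed order) & $\sqrt{nT\log T}$ & $\sqrt{nT}\,L$ & $\sqrt{TL}$\\
The four objectives, unknown $\Pi$ & $\sqrt{\kappa T\log T}$ & $\sqrt{\kappa T}\,L^2$ & $\sqrt{(K+L)T}$\\
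Arbitrary bounded $p$ & -- & -- & $\sqrt{(K+L)T}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the consequences. Part~(b) with $K\le|\Pi|$ and $\delta=T^{-\kappa_{n,\Pi}}$ contains the main theorem of~\cite{HKS25}, without its assumptions on $p$. The exponential savings in the table arise when $\delta$ is polynomially small. By lower bound~(ii), the factor $\sqrt{\log(1/\delta)}$ cannot be avoided. For the prophet inequality our bounds match.

\begin{corollary}\label{cor:tight}
Consider the repeated prophet inequality with $\delta=T^{-3}$ and $2\le n\le T/(3\ln T)$. The optimal worst-case regret is $\Theta(\sqrt{nT\log T})$ for lag $0$, and $\Theta(\sqrt{T\log T})$ for every lag $\ell\ge\sqrt n\ln T$. Among replay learners, it is within a factor $O(\log T)$ of $\big(1+\frac{\sqrt n}{\ell+1}\big)\sqrt{T\log T}$ for every lag $\ell$.
\end{corollary}

Our results are statistical, and we make no claims about running time. We leave open whether a learner that can inspect the baseline does better than a replay learner at intermediate lags.

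\section{Preliminaries}\label{sec:prelim}

We rescale so that $B=1$. The letter $C$ denotes absolute constants. We call $p$ \emph{monotone} if $p(\bx,i)$ is nondecreasing in $x_i$ and nonincreasing in each of $x_1,\dots,x_{i-1}$; for $i=n+1$ only the second condition applies. We call $p$ \emph{non-anticipating} if $p(\bx,i)$ depends only on $x_1,\dots,x_i$ for each $i\in[n]$.

The reward $\prwd(\bx,i)=x_i$ and the ski-rental profit, obtained from the cost $\sum_{j<i}x_j+b$, have both properties. The best-choice profit $\pbest(\bx,i)=\ind\{x_i=\max_jx_j\}$ and the last-success profit $\pls(\bx,i)=\ind\{x_i=1\text{ and }x_j<1\text{ for all }j>i\}$ are monotone. The functions $\prwd,\pbest,\pls$ vanish at $i=n+1$. We call $p$ \emph{regular} if it is monotone and non-anticipating, or if it is $\pbest$ or $\pls$. For regular $p$, let
\[
\chi=\begin{cases}1&\text{if }p=\prwd,\\ L^{3/2}&\text{if }p\in\{\pbest,\pls\},\\ L^{1/2}&\text{otherwise.}\end{cases}
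\]

\subsection{Value Systems}

Consider a fresh round, with all past data fixed. Let $\cF_i$ be generated by $(\bX_{\le i},\pi_{\le i})$ and the random seed of the algorithm under discussion, and let $\cF_{n+1}=\cF_n$. Relations between random variables are meant almost surely.

A \emph{value system} consists of $[0,1]$-valued functions $\alpha_1,\dots,\alpha_n$ and $\beta_0,\dots,\beta_n$, where $\alpha_i$ and $\beta_i$ depend on $(\bX_{\le i},\pi_{\le i})$ and $\beta_n=p(\bX,n+1)$. They stand for the values of accepting and rejecting at step $i$. We put
\[
w_0=\beta_0,\qquad w_i=\max(\alpha_i,\beta_i)\quad(i\in[n]),\qquad w_{n+1}=\alpha_{n+1}=p(\bX,n+1).
\]
The \emph{residuals} are $\xi_i=\beta_i-\E[w_{i+1}\mid\cF_i]$, so that $\xi_n=0$. For a stopping time $\sigma$, telescoping gives
\begin{equation}\label{eq:tele}
\E[w_\sigma\mid\cF_i]=w_i-\E\Big[\sum_{k=i}^{\sigma-1}(w_k-\beta_k+\xi_k)\Bigm|\cF_i\Big]\qquad\text{on }\{\sigma\ge i\}.
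\end{equation}
At a prefix of length $i<n$, we write $f_j(y)$ for the value that $w_{i+1}$ takes if the next arrival has index $j$ and value $y$.

Symbols without decoration refer to the \emph{true} system, which has $\alpha_i=\E[p(\bX,i)\mid\cF_i]$ and zero residuals. Its $w_i$ is the optimal conditional profit from step $i$ on, and $w_0=\opt(\fD)$. An algorithm with stopping time $\sigma$ is \emph{uniformly $R$-optimal} if $\E[p(\bX,\sigma)\mid\cF_i]\ge w_i-R$ on $\{\sigma\ge i\}$ for each $i\in[n]$. Every algorithm is uniformly $1$-optimal.

\subsection{Concentration Bounds}

Let $\hat P$ be the empirical distribution of $m$ independent samples from $P$. Besides the inequalities of Hoeffding and McDiarmid, we use the following known facts.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] \emph{(Relative deviations \cite[Theorem~5.1]{BBL}.)} For a class of sets with shatter function $S$, each of $\sup_A(P(A)-\hat P(A))/\sqrt{P(A)}$ and $\sup_A(\hat P(A)-P(A))/\hat P(A)^{1/2}$ exceeds $\rho$ with probability at most $4S(2m)e^{-m\rho^2/4}$.
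\item[(ii)] \emph{(\cite{Massart}.)} On the real line, the distribution functions of $P$ and $\hat P$ differ somewhere by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.
\item[(iii)] \emph{(Method of types \cite[Section~11.1]{CT}.)} On a finite set, every distribution $Q$ satisfies $\Pr[\hat P=Q]\le e^{-m\,\mathrm{KL}(Q\|P)}\le e^{-m\|\sqrt Q-\sqrt P\|_2^2}$.
\end{enumerate}
\end{lemma}

\section{General Result}\label{sec:general}

Fix a round $t$ and let $m=2\lfloor(t-1)/4\rfloor$. If $m<64L$, the learner plays $g_t$, so assume $m\ge64L$. We call the first $m$ rounds the \emph{training rounds}; the baseline may use them too. Let $Y_j^{(s)}$ be the value of index $j$ in round $s$, and let $\hat D_j$ be the empirical distribution of $Y_j^{(1)},\dots,Y_j^{(m)}$. Let $\hat\Pi=\Pi$ if the order model is known, and let $\hat\Pi$ be the empirical distribution of the training orders otherwise.

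For an order prefix $u$, we write $\Pi(u)$ for its probability and $\Pi_u$ for the conditional law of the next index, and likewise for $\hat\Pi$. Conditioning on a prefix of probability zero means completing it uniformly. The \emph{empirical system} is defined, with $u=\pi_{\le i}$, by
\[
\hat\alpha_i=\frac1m\sum_{s=1}^m\E_{\tau\sim\hat\Pi(\cdot\mid u)}\Big[p\big((\bX_{\le i},Y^{(s)}_{\tau(i+1)},\dots,Y^{(s)}_{\tau(n)}),i\big)\Big],
\qquad
\hat\beta_i=\sum_{j\notin u}\hat\Pi_u(j)\int\hat f_j\,d\hat D_j\quad(i<n).
\]
The three lemmas of this section are proved in Appendix~\ref{app:general}.

\subsection{Switching within a round}

Let $p$ be regular. We first define an upper and a lower value system. Let $\eta=0$ if $p$ is non-anticipating, and $\eta=\sqrt{(n+L)/m}$ otherwise. Let $\alpha_i^\pm$ be $\hat\alpha_i\pm\eta$, clipped to $[0,1]$.

Put $\rho=\sqrt{12L/m}$. For $\hat q\in[0,1]$, let $[\phi^-(\hat q),\phi^+(\hat q)]$ be the interval of all $q\in[0,1]$ with
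\[
|\sqrt q-\sqrt{\hat q}|\le\rho\quad\text{and}\quad|\sqrt{1-q}-\sqrt{1-\hat q}|\le\rho .
\]
Both $\phi^-$ and $\phi^+$ are nondecreasing. For $f\colon[0,1]\to[0,1]$, define $E_j^\pm f=\int_0^1\phi^\pm(\hat D_j(f>z))\,dz$.

If the order model is known, let $\cQ_u=\{\Pi_u\}$. Otherwise, let $N_u$ be the number of training orders that begin with $u$, and let $\hat d_u$ be the support size of $\hat\Pi_u$. Then $\cQ_u$ consists of the distributions $Q$ on the indices outside $u$ with
\[
\big\|Q^{1/2}-\hat\Pi_u^{1/2}\big\|_2^2\le3\hat d_uL/N_u,
\]
with no constraint if $N_u=0$. For $i<n$ and $u=\pi_{\le i}$, set
\[
\beta_i^+=\max_{Q\in\cQ_u}\sum_jQ(j)\,E_j^+f_j^+,\qquad
\beta_i^-=\min_{Q\in\cQ_u}\sum_jQ(j)\,E_j^-f_j^- .
\]
For the analysis, let $\xi_i^\pm$ be the residuals of these systems under $\fD$, and let $\Phi_i=\E[\sum_{k\ge i}(\xi_k^+-\xi_k^-)\mid\cF_i]$.

\begin{lemma}\label{lem:conf}
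Let $p$ be regular. Let $\chi_0=1$ if $p=\prwd$, and $\chi_0=L$ otherwise. There is an event $\cE$, determined by the training rounds and of probability at least $1-4ne^{-L}$, such that:
\begin{enumerate}
\item[(i)] on $\cE$, we have $\alpha_i^-\le\alpha_i\le\alpha_i^+$ and $\xi_i^-\le0\le\xi_i^+$ for all $i$;
\item[(ii)] $\E[\ind_{\cE}\min(1,\Phi_0)]\le C\sqrt{\chi_0\kappa L/m}$, where the expectation is over the training rounds;
\item[(iii)] if the order model is known, then $\min(1,\Phi_i)\le C\sqrt{\chi_0nL/m}$ on $\cE$ for all $i$.
\end{enumerate}
\end{lemma}

Given an algorithm $g$ with stopping time $\sigma$, the \emph{guarded algorithm} $G(g)$ runs $g$ on the current sequence and acts as follows.
\begin{enumerate}
\item It rejects all variables before step $\nu=\min\big(\{\sigma\}\cup\{i\in[n]:\alpha_i^-\ge\beta_i^+\}\big)$.
\item If $\nu\le n$ and $\alpha_\nu^+<\beta_\nu^-$, it rejects $X_\nu$ and then follows the \emph{cautious rule}, which accepts at the first step with $\alpha_i^-\ge\beta_i^-$.
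\item Otherwise, it stops at $\nu$.
\end{enumerate}
The event $\cE$ does not involve $g$, so the next lemma applies to a baseline trained on the same data.

\begin{lemma}\label{lem:guard}
Let $p$ be regular.
\begin{enumerate}
\item[(i)] On $\cE$, every algorithm $g$ satisfies $G(g)(\fD)\ge g(\fD)$.
\item[(ii)] However $g$ depends on the past rounds, $\E[\ind_\cE(\opt(\fD)-G(g)(\fD))]\le C\chi\sqrt{\kappa L/m}$.
\item[(iii)] If the order model is known, then on $\cE$ every $G(g)$ is uniformly $R_m$-optimal, where $R_m=\min(1,C\chi\sqrt{nL/m})$.
\end{enumerate}
\end{lemma}

\subsection{Switching with a short hold-out}

Now let $p$ be arbitrary. Comparing average profits to accuracy $\epsilon$ takes about $\epsilon^{-2}$ test rounds. We use instead a nonnegative statistic whose mean is close to the suboptimality of $g$. Deciding whether such a mean exceeds $\epsilon$, up to a constant factor, takes only about $\epsilon^{-1}$ rounds.

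Let $\hat h$ accept at the first step with $\hat\alpha_i\ge\hat\beta_i$. The \emph{charge} of an algorithm $g$ with stopping time $\sigma$ is
\[
\Lambda(g)=\sum_{i=1}^{\sigma-1}(\hat w_i-\hat\beta_i)+(\hat w_\sigma-\hat\alpha_\sigma).
\]
Each term is nonnegative, and $\Lambda(\hat h)=0$. Let $\epsilon=32\sqrt{(K+L)/m}$.

\begin{lemma}\label{lem:charge}
With probability at least $1-7ne^{-L}$ over the training rounds, the following holds for all algorithms $g$ and all $R\in(0,1]$. Let $M=\E_{\fD}[\min(\Lambda(g),R)]$. Then
\begin{enumerate}
\item[(i)] $\hat h(\fD)\ge g(\fD)+M-\epsilon$, and in particular $\hat h(\fD)\ge\opt(\fD)-\epsilon$;
\item[(ii)] if $g$ is uniformly $R$-optimal, then $\opt(\fD)-g(\fD)\le2M+\epsilon$.
\end{enumerate}
\end{lemma}

Let $\ell'=\min(\ell_t,m)\ge1$. The rule $\mathrm{Test}(g,R)$ runs $g$ on the last $\ell'$ recorded rounds, with fresh seeds, and computes the average $\bar M$ of $\min(\Lambda(g),R)$. It returns $\hat h$ if $\bar M>2\epsilon+RL/\ell'$, and $g$ otherwise.

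\subsection{Regret bound}

\begin{theorem}\label{thm:main}
Let $h_t=g_t$ in the rounds with $m<64L$, and define $h_t$ in the other rounds as below. In each case, for every $\fD$ and every baseline with the stated lags,
\[
\Pr[h_t(\fD)\ge g_t(\fD)]\ge1-\delta/T\qquad\text{for each }t\in[T].
\]
\begin{enumerate}
\item[(a)] Let $p$ be regular, and let the baseline be unrestricted. Then $h_t=G(g_t)$ has regret $O(B\chi\sqrt{\kappa TL})$.
\item[(b)] Let $p$ be arbitrary, and let $\ell_t\ge\min(\sqrt{tL},\lfloor t/2\rfloor)$. Then $h_t=\mathrm{Test}(g_t,1)$ has regret $O(B\sqrt{(K+L)T})$.
\item[(c)] Let $p$ be regular, let the order model be known, and let $\ell_t\ge\ell\ge1$. Then $h_t=\mathrm{Test}(G(g_t),R_m)$ has regret $O\big(B\sqrt{TL}\,(1+\chi L\sqrt n/\ell)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The rounds with $m<64L$ cost at most $\min(T,O(L))=O(\sqrt{TL})$. In the other rounds $m\ge t/3$, so the sum of $m^{-1/2}$ over them is $O(\sqrt T)$. The events used in one round will fail with total probability at most $13ne^{-L}\le\delta/T$, and failures add at most $1$ to the regret. Part~(a) thus follows from Lemma~\ref{lem:guard}(i) and (ii).

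Consider the call $\mathrm{Test}(g,R)$ in (b) or (c). Since $2m\le t-1$ and $\ell'\le\ell_t$, the test rounds are independent of $g$ and of the training rounds. A variable $Z\in[0,1]$ satisfies $\E e^{Z}\le e^{2\E Z}$ and $\E e^{-Z}\le e^{-\E Z/2}$. Hence, with probability at least $1-2e^{-L}$,
\[
\bar M\le2M+RL/\ell'\qquad\text{and}\qquad M\le2\bar M+2RL/\ell'.
\]
Assume this and the event of Lemma~\ref{lem:charge}, and in case (c) also $\cE$. Then $g(\fD)\ge g_t(\fD)$ and $g$ is uniformly $R$-optimal, trivially in (b) and by Lemma~\ref{lem:guard} in (c).

If the test returns $\hat h$, then $M>\epsilon$, so $\hat h(\fD)\ge g(\fD)$, and the loss against $\opt(\fD)$ is at most $\epsilon$. If it returns $g$, then $M\le4\epsilon+4RL/\ell'$, and the loss is at most $9\epsilon+8RL/\ell'$. In (b), $t\ge128L$ gives $\ell'\ge\sqrt{tL}$, so $RL/\ell'\le\sqrt{L/t}$. In (c), $RL/\ell'\le R_mL/\ell+\sqrt{L/m}$. Summing over $t$ proves both bounds.
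\end{proof}

\section{Lower Bound}

In this section $p=\prwd$ and the order is fixed. A learner is \emph{$\delta$-safe} for a baseline if $\Pr[h_t(\fD)<g_t(\fD)]\le\delta$ for all $\fD$ and each $t>T/2$. The proof of the following theorem is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\delta\le(3n)^{-3}$ and $n\ln(1/\delta)\le T$.
\begin{enumerate}
\item[(i)] There is a deterministic baseline of lag $0$ such that every learner that is $\delta$-safe for it has regret $\Omega(\sqrt{nT\ln(1/\delta)})$ on some instance. The learner may know the baseline completely.
\item[(ii)] There is a baseline that ignores past rounds for which the same holds with $\Omega(\sqrt{T\ln(1/\delta)})$.
\item[(iii)] For each $\ell\ge0$, every replay learner that is $\delta$-safe for all baselines of lag $\ell$ has regret $\Omega(\sqrt{nT\ln(1/\delta)}/(\ell+1))$ for some such baseline and some instance.
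\end{enumerate}
\end{theorem}

In the hard instance, the baseline keeps waiting and loses a small amount at each step. The learner can see that the total loss is large. However, wherever it first intervenes, the data are consistent with an instance in which the next variable is slightly better and the baseline is about to accept it.

\appendix

\section{Applications}

The last two columns of Table~\ref{tab} are parts (a) and (b) of Theorem~\ref{thm:main}. Under the hypotheses of Corollary~\ref{cor:tight}, we have $L=\Theta(\log T)$, $\chi=1$ and $\kappa=n$, and the conditions of Theorem~\ref{thm:lower} hold. The upper bounds of the corollary are then parts (a) and (c), and its lower bounds are Theorem~\ref{thm:lower}.

Competitive ratios transfer as well. For a maximization problem, $0\le h_t(\fD)$ and $g_t(\fD)\le\opt(\fD)$ give
\[
\E[h_t(\fD)]\ge\E[g_t(\fD)]-(\delta/T)\,\opt(\fD).
\]
Thus, if a baseline has competitive ratio $c_t$ against the offline optimum when given all $t-1$ samples, the learner of part~(a) has ratio at least $c_t-\delta/T$ in round $t$.

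\section{Omitted Proofs from Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:conf}}

\paragraph{The event $\cE$.}
Let $\cE$ be the intersection of the following three events.

The first is that $|\sqrt{D_j(A)}-\hat D_j(A)^{1/2}|\le\rho$ for every $j$ and every $A$ that is an interval or the complement of one. This class has $S(2m)\le8m^2$. By Lemma~\ref{lem:known}(i), the event fails with probability at most $2n\cdot32m^2e^{-3L}\le2ne^{-L}$.

The second is that $\Pi_u\in\cQ_u$ for all prefixes $u$ of length less than $n$. Only unknown order models and prefixes with $N_u\ge1$ need an argument. Given $N_u$, the indices following $u$ are independent samples from $\Pi_u$. At most $(nm)^d$ of their possible empirical distributions have support size $d$. By Lemma~\ref{lem:known}(iii), the conditional failure probability at $u$ is at most $\sum_{d\ge1}(nm)^de^{-3dL}\le2e^{-2L}$. Since $\sum_u\Pr[N_u\ge1]\le nm$, the event fails with probability at most $e^{-L}$.

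The third is that $|\hat\alpha_i-\alpha_i|\le\eta$ at all prefixes. For non-anticipating $p$ we have $\hat\alpha_i=\alpha_i$. Otherwise, let $A$ be the set of indices yet to arrive, and let $F_A$ be the distribution function of $\max_{j\in A}Y_j$, with $F_\emptyset\equiv1$. Then $\alpha_i=\ind\{X_i=\max_{k\le i}X_k\}F_A(X_i)$ for $\pbest$, and $\alpha_i=\ind\{X_i=1\}F_A(1-)$ for $\pls$. The same formulas with the empirical $F_A$ give $\hat\alpha_i$. By Lemma~\ref{lem:known}(ii), the event fails with probability at most $2^n\cdot2e^{-2(n+L)}\le e^{-L}$.

Thus $\Pr[\cE]\ge1-4ne^{-L}$. We work on $\cE$ from now on.

\paragraph{Part (i).}
The operators $E_j^\pm$ are monotone. Moreover, $\alpha_i^\pm$ is nondecreasing in $x_i$ and nonincreasing in the earlier values. Backward induction shows that $\beta_i^\pm$ is nonincreasing in $x_1,\dots,x_i$. Therefore each $f=f_j^\pm$ is the maximum of a nondecreasing and a nonincreasing function, and $\{f>z\}$ is the complement of an interval. Hence $q(z)=D_j(f>z)$ lies between the two numbers $\phi^\pm(\hat D_j(f>z))$. Integrating gives $E_j^-f\le\int f\,dD_j\le E_j^+f$. Together with $\Pi_u\in\cQ_u$ and the third event, this proves (i).

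\paragraph{The error of one step.}
Fix one sign. Until further notice, $w,\beta,\xi,f_j$ refer to the system with that sign. Fix a prefix of length $k<n$ with order $u$, and let $\lambda\in(0,1]$. Put $b_j=E_j^\pm f_j$ and $\mu_j=\int f_j\,dD_j$. For $f=f_j$, let $r(z)=\min(q(z),1-q(z))$. Any $q'$ in the confidence interval containing $q(z)$ satisfies $|\sqrt{q'}-\sqrt{q(z)}|\le2\rho$, and likewise for the complements. So $|q'-q(z)|\le4\rho\sqrt{r(z)}+4\rho^2$, and
\[
|b_j-\mu_j|\le4\rho^2+\int_0^14\rho\sqrt{r(z)}\,dz .
\]
If $p=\prwd$, then $\beta_{k+1}$ does not depend on the observed values, and $f_j(y)=\max(y,c)$ with $c=\beta_{k+1}$. Then $\int_0^1r\le\mu_j-c$. Using $4\rho\sqrt r\le\lambda r+4\rho^2/\lambda$, we get
\begin{equation}\label{eq:rwd}
|b_j-\mu_j|\le\lambda(\mu_j-c)+8\rho^2/\lambda .
\end{equation}
For any regular $p$, we have $\int_0^12|z-\mu_j|\,r(z)\,dz\le\Var_{D_j}(f_j)$. The range $|z-\mu_j|\le1/m$ contributes at most $8\rho/m\le8\rho^2$ to $\int4\rho\sqrt r$. Elsewhere we use $4\rho\sqrt r\le2\lambda|z-\mu_j|r+2\rho^2/(\lambda|z-\mu_j|)$. Since $\ln m\le L$,
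\begin{equation}\label{eq:gen}
|b_j-\mu_j|\le\lambda\Var_{D_j}(f_j)+CL\rho^2/\lambda .
\end{equation}

Let $d_u$ be the support size of $\Pi_u$. Put $H_k^2=24d_uL/(N_u+1)$ for an unknown order model and $H_k=0$ for a known one. By the triangle inequality, each $Q\in\cQ_u$ has $\|\sqrt Q-\sqrt{\Pi_u}\|_2\le H_k$; for $N_u=0$ this is trivial. Write
\[
Q-\Pi_u=2\sqrt{\Pi_u}\,(\sqrt Q-\sqrt{\Pi_u})+(\sqrt Q-\sqrt{\Pi_u})^2,
\]
center the $b_j$, and apply the Cauchy--Schwarz inequality. With $j\sim\Pi_u$, this gives
\[
\Big|\sum_j(Q(j)-\Pi_u(j))\,b_j\Big|\le2H_k\sqrt{\Var_j(b_j)}+H_k^2\le\lambda\Var_j(b_j)+2H_k^2/\lambda .
\]
Since $\Var_j(b_j)\le2\Var_j(\mu_j)+2\E_j|b_j-\mu_j|$, we obtain
\[
|\xi_k|\le3\E_j|b_j-\mu_j|+2\lambda\Var_j(\mu_j)+2H_k^2/\lambda .
\]
Let $v_k=\Var(w_{k+1}\mid\cF_k)=\E_j\Var_{D_j}(f_j)+\Var_j(\mu_j)$. By \eqref{eq:rwd} or \eqref{eq:gen},
\begin{equation}\label{eq:step}
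|\xi_k|\le3\lambda\big(v_k+\E[w_{k+1}-\beta_{k+1}\mid\cF_k]\big)+C(\chi_0\rho^2+H_k^2)/\lambda .
\end{equation}

\paragraph{Summing over the steps.}
Fix $i$, and put
\[
\Xi=\E\Big[\sum_{k=i}^{n-1}|\xi_k|\Bigm|\cF_i\Big],\qquad
\Gamma_i=n\chi_0\rho^2+\E\Big[\sum_{k=i}^{n-1}H_k^2\Bigm|\cF_i\Big].
\]
Since $\beta_k\le w_k\le1$,
\[
v_k=\E[(1-w_{k+1})^2\mid\cF_k]-(1-\beta_k+\xi_k)^2\le\E[(1-w_{k+1})^2\mid\cF_k]-(1-w_k)^2+2|\xi_k| .
\]
Thus $\E[\sum_{k\ge i}v_k\mid\cF_i]\le1+2\Xi$. Also, \eqref{eq:tele} with $\sigma=n+1$ gives $\E[\sum_{k=i}^n(w_k-\beta_k)\mid\cF_i]\le1+\Xi$. Summing \eqref{eq:step} yields
\[
\Xi\le3\lambda(2+3\Xi)+C\Gamma_i/\lambda .
\]
The choice $\lambda=\min(\sqrt{\Gamma_i},1/18)$ gives $\Xi\le C(\sqrt{\Gamma_i}+\Gamma_i)$. Adding the bounds for the two signs, we get $\min(1,\Phi_i)\le C\sqrt{\Gamma_i}$.

For a known order model, $\Gamma_i=12\chi_0nL/m$, which proves (iii) and (ii). For an unknown one, $N_u$ is binomial, so $\Pi(u)\,\E[1/(N_u+1)]\le1/m$. The sum of $d_u$ over the prefixes with $\Pi(u)>0$ counts the nonempty prefixes of positive probability, and so it is at most $\min(n|\Pi|,e\,n!)\le\kappa$. Hence $\E\Gamma_0\le12\chi_0nL/m+24\kappa L/m$. As $n\le\kappa$, Jensen's inequality gives (ii). \qed

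\subsection{Proof of Lemma~\ref{lem:guard}}

We work on $\cE$. There, $(\Phi_i)$ is a nonnegative supermartingale. Backward induction with Lemma~\ref{lem:conf}(i) gives
\begin{equation}\label{eq:width}
\beta_i^-\le\beta_i\le\beta_i^+\le\beta_i^-+2\eta+\Phi_i,\qquad
w_i^-\le w_i\le w_i^+\le w_i^-+2\eta+\Phi_i .
\end{equation}
Another backward induction shows that the cautious rule earns, given $\cF_i$, at least $\beta_i^-$ if started after step $i$ and at least $w_i^-$ if started at step $i$. Indeed, accepting earns $\alpha_i\ge\alpha_i^-$, and rejecting earns at least $\E[w_{i+1}^-\mid\cF_i]\ge\beta_i^-$.

\paragraph{Part (i).}
Let $\Psi$ be the conditional profit of $G(g)$ given $\cF_\nu$. If $\nu<\sigma$, then $\alpha_\nu^-\ge\beta_\nu^+$. So $G(g)$ stops, and $\Psi=\alpha_\nu=w_\nu$ is at least the conditional profit of $g$. If $\nu=\sigma$, then $g$ has conditional profit $\alpha_\nu$. Either $G(g)$ stops too, or $\Psi\ge\beta_\nu^->\alpha_\nu^+\ge\alpha_\nu$. Taking expectations proves (i).

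\paragraph{Parts (ii) and (iii).}
Fix $0\le i\le n$. On the event that $G(g)$ has not stopped before step $i$, call $w_i$ minus its conditional profit given $\cF_i$ the \emph{loss}. We show that the loss is at most $2\Phi_i$ if $p$ is non-anticipating, and at most $CL(\eta+\Phi_i)$ otherwise. The loss is also at most $1$, and $\eta\le\sqrt{2nL/m}$. So (ii) and (iii) will follow from the corresponding parts of Lemma~\ref{lem:conf}.

If $\nu<i$, the cautious rule is running, and the loss is at most $2\eta+\Phi_i$ by \eqref{eq:width}. Assume $\nu\ge i$. If $G(g)$ rejects at $\nu$, then $\Psi\ge\beta_\nu^-=w_\nu^-$. If it stops at $\nu\le n$, then $\Psi=\alpha_\nu\ge\max(\alpha_\nu^-,\alpha_\nu^+-2\eta)\ge w_\nu^--2\eta$. If $\nu=n+1$, then $\Psi=w_\nu^-$. In all cases $\Psi\ge w_\nu^+-4\eta-\Phi_\nu$, and hence
\begin{equation}\label{eq:psi}
\E[\Psi\mid\cF_i]\ge\E[w_\nu^+\mid\cF_i]-4\eta-\Phi_i .
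\end{equation}

If $p$ is non-anticipating, then $\eta=0$ and $w_k^+=\beta_k^+$ for all $k<\nu$. By \eqref{eq:tele}, $\E[w_\nu^+\mid\cF_i]\ge w_i^+-\Phi_i$, so the loss is at most $2\Phi_i$.

Now let $p\in\{\pbest,\pls\}$. By \eqref{eq:psi} and by \eqref{eq:tele} for the true system, the loss is at most
\[
4\eta+\Phi_i+\E\Big[\sum_{k=\max(i,1)}^{\nu-1}(\alpha_k-\beta_k)_+\Bigm|\cF_i\Big].
\]
We bound each summand in two ways. First, $k<\nu$ implies $\alpha_k^-<\beta_k^+$, so $(\alpha_k-\beta_k)_+\le4\eta+\Phi_k$ by \eqref{eq:width}. Second, $(\alpha_k-\beta_k)_+\le a_k$, where
\[
a_k=\ind\{X_k=\max\nolimits_{j\le k}X_j\}\cdot\Pr[X_j<X_k\text{ for all }j>k\mid\cF_k].
\]
For $\pls$ this holds because $\alpha_k\le a_k$. For $\pbest$ we have $\alpha_k=0$ unless $X_k=\max_{j\le k}X_j$. In that case $\alpha_k-a_k=\Pr[\max_{j>k}X_j=X_k\mid\cF_k]\le\beta_k$, since accepting the next value that is at least $X_k$ wins on this event.

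Call a step $k\ge\max(i,1)$ \emph{significant} if $a_k\ge1/(nm)$. The other steps contribute at most $1/m$ in total. Condition on the history up to the first significant step $k_1$, and let $J$ be the number of later values that are at least $X_{k_1}$. Every later significant step is counted by $J$. Moreover, $J$ is a sum of independent Bernoulli variables, one for each remaining index, whose means $q_j$ satisfy $\prod_j(1-q_j)=a_{k_1}$. So its conditional law has
\[
\E\,2^J=\prod_j(1+q_j)\le1/a_{k_1}\le nm .
\]
Let $J_0=\lceil2\log_2(nm)\rceil=O(L)$. There are more than $J_0$ significant steps with probability at most $1/(nm)$, so the steps beyond the first $J_0$ contribute at most $1/m$ in expectation. Each of the first $J_0$ significant steps is a stopping time, and contributes at most $4\eta+\Phi_i$ in expectation by optional stopping. As $1/m\le\eta$, the loss is at most $CL(\eta+\Phi_i)$. \qed

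\subsection{Proof of Lemma~\ref{lem:charge}}

Let $\lambda=\sqrt{L/m}\le1/8$, and let $d$ be the total variation distance between $\Pi$ and $\hat\Pi$. By the Cauchy--Schwarz inequality, $\E d\le\frac12\sqrt{K/m}$. By McDiarmid's inequality, $d\le\frac12\sqrt{K/m}+\lambda$ with probability at least $1-e^{-L}$, and then $28\lambda+3d\le\epsilon$.

Condition on the training orders, which are independent of the values $Y_j^{(s)}$. Let $\fD'=(D_1,\dots,D_n;\hat\Pi)$, and let $\E'$ denote expectation over a fresh round from $\fD'$.

\begin{claim}\label{cl:bias}
With probability at least $1-6ne^{-L}$, every algorithm $g$ satisfies $|g(\fD')+\E'\Lambda(g)-\hat\beta_0|\le14\lambda$.
\end{claim}

\begin{proof}
Fix a realization $(\bx,\tau)$ of the fresh round. For $k\in[n]$, let $F_k(y)$ be the value of $\hat w_k$ when $x_k$ is replaced by $y$. The function $F_k$ depends on the training values only through the indices $\tau(k+1),\dots,\tau(n)$. Let $\mu_k$ and $v_k$ be its mean and variance under $D_{\tau(k)}$, and let $V=\E'\sum_kv_k$.

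Split the $m$ training values of index $\tau(k)$ into $m/2$ pairs $(y,y')$, and consider
\[
\psi_k=\frac{F_k(y)+F_k(y')}2,\qquad\tilde\psi_k=(1-\psi_k)^2 .
\]
Given the training values of the later indices, these variables lie in $[0,1]$, have means $\mu_k$ and $(1-\mu_k)^2+v_k/2$, and have variances at most $2v_k$. Let $\Delta_k$ and $\tilde\Delta_k$ be their averages over the pairs minus these means.

We use $e^z\le1+z+z^2$ for $|z|\le1$, and integrate out the training values of $\tau(1),\tau(2),\dots$ in this order. For each $i\in[n]$ and each sign, this gives
\[
\E\exp\Big(\frac m2\sum_{k\le i}(\pm\lambda\Delta_k-2\lambda^2v_k)\Big)\le1 .
\]
Sum over the $2n$ choices, average over $(\bx,\tau)\sim\fD'$, and apply Markov's inequality. With probability at least $1-2ne^{-L}$,
\[
\E'\exp\Big(\frac m2\Big(\lambda\max_i\Big|\sum_{k\le i}\Delta_k\Big|-2\lambda^2\sum_{k\le n}v_k\Big)\Big)\le e^L,
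\]
and then Jensen's inequality gives
\begin{equation}\label{eq:max}
\E'\max_i\Big|\sum_{k\le i}\Delta_k\Big|\le2\lambda(V+1).
\end{equation}
The same proof gives \eqref{eq:max} for $\tilde\Delta_k$, with the same failure probability.

Let $\alpha_i'=\E'[p(\bX,i)\mid\cF_i]$. For fixed $(\bx,\tau)$, the number $\hat\alpha_i$ is an average of $m$ independent $[0,1]$-valued variables with mean $\alpha_i'$. Hoeffding's lemma gives $\E\exp(\pm m\lambda(\hat\alpha_i-\alpha_i')-m\lambda^2/8)\le1$. The same use of Markov's and Jensen's inequalities shows that $\E'\max_i|\hat\alpha_i-\alpha_i'|\le2\lambda$ with probability at least $1-2ne^{-L}$. Assume that all three bounds hold.

We next bound $V$. We have $\hat w_{k-1}\ge\hat\beta_{k-1}=\E'[\mu_k+\Delta_k\mid\cF_{k-1}]$. By convexity of the square,
\begin{align*}
\E'(1-\hat w_{k-1})^2\le\E'(1-\mu_k-\Delta_k)^2
&\le\E'\big[(1-\mu_k)^2+v_k/2+\tilde\Delta_k\big]\\
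&=\E'\big[(1-\hat w_k)^2-v_k/2+\tilde\Delta_k\big].
\end{align*}
Summing over $k$ gives $V/2\le1+2\lambda(V+1)$. Hence $V\le5$, and the right side of \eqref{eq:max} is at most $12\lambda$.

Under $\fD'$, the empirical system has residuals $\hat\xi_{k-1}=\E'[\Delta_k\mid\cF_{k-1}]$. Let $\sigma$ be the stopping time of $g$. Since $\{k\le\sigma\}\in\cF_{k-1}$, identity \eqref{eq:tele} gives
\[
\E'\hat\alpha_\sigma+\E'\Lambda(g)-\hat\beta_0=-\E'\sum_{k\le\min(\sigma,n)}\Delta_k .
\]
The right side has absolute value at most $12\lambda$. Finally, $g(\fD')=\E'\alpha'_\sigma$ is within $2\lambda$ of $\E'\hat\alpha_\sigma$.
\end{proof}

Expectations of $[0,1]$-valued variables under $\fD$ and $\fD'$ differ by at most $d$. Since $\Lambda(\hat h)=0$, Claim~\ref{cl:bias} gives
\[
\hat h(\fD)-g(\fD)\ge\E'\Lambda(g)-28\lambda-2d\ge M-28\lambda-3d\ge M-\epsilon .
\]
This proves (i).

For (ii), let $i^*$ be the first step at which the decision of $g$ brings its accumulated charge above $R$. Such a step exists exactly when $\Lambda(g)>R$, and then $i^*\le n$. Let $g'$ follow $g$ before $i^*$ and use the rule of $\hat h$ from $i^*$ on. Then $\Lambda(g')\le\min(\Lambda(g),R)$ on every sequence. Applying Claim~\ref{cl:bias} to $g'$ and to an optimal algorithm for $\fD$, we obtain
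\[
\opt(\fD)-g'(\fD)\le\E'\Lambda(g')+28\lambda+2d\le M+\epsilon .
\]
The algorithms $g$ and $g'$ agree before $i^*$, and $g$ is uniformly $R$-optimal. Therefore
\[
g'(\fD)-g(\fD)\le R\cdot\Pr[\Lambda(g)>R]\le M .
\]
Adding the last two inequalities proves (ii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The instances}

For parts (i) and (ii), put $\ell=0$. Let
\[
r=\frac1{2n},\qquad\theta=\frac1{16}\sqrt{\frac{\ln(1/\delta)}{nT}}\le\frac r8,\qquad\gamma=\frac1{4(\ell+1)},\qquad c_j=(n-j)\Big(\frac r2+\theta\Big).
\]
We use $X_j=c_j+Z_j/2+W_j\in[0,1]$, where the bits $Z_j$ and the variables $W_j\in[0,\theta/4]$ are all independent. The value $X_j$ determines $Z_j$ and $W_j$. The laws of the $W_j$ are chosen later.

An instance has \emph{type $0$} if $\Pr[Z_1=0]=\gamma$ and $\Pr[Z_j=1]=r$ for $j\ge2$. For $k\in[n-1]$, \emph{type $k$} is the same except that $\Pr[Z_{k+1}=1]=r+4\theta$. Let
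\[
\sigma_k=\min\big(\{j:Z_j=1\}\cup\{k+1\}\big).
\]
For an algorithm $h$ and $j\in[n-1]$, put
\[
s_j(h)=\Pr[Z_1=\dots=Z_j=0\text{ and $h$ stops at }j],\qquad\bar s_j=\gamma(\theta/8)^{n-j}.
\]
We say that $h$ \emph{intervenes at $k$} if $k$ is the least index with $s_k(h)>\bar s_k$. This property depends on the instance only through $D_1,\dots,D_k$.

\begin{claim}\label{cl:core}
\begin{enumerate}
\item[(a)] In a type-$0$ instance, if $h$ intervenes nowhere, then $\opt(\fD)-h(\fD)\ge\frac3{32}\gamma\theta n$.
\item[(b)] In a type-$k$ instance, if $h$ intervenes at $k$, then $h(\fD)\le\E X_{\sigma_k}-\theta\bar s_1/2$.
\end{enumerate}
\end{claim}

\begin{proof}
In type $0$, we have $\E X_{j+1}\le c_j-3\theta/4$ for $j\in[n-1]$. By backward induction, accepting is optimal at every step, and $w_j-\beta_j\ge3\theta/4$ for $j\in[n-1]$. Now $\Pr[Z_1=\dots=Z_{n-1}=0]\ge\gamma/2$ and $\sum_j\bar s_j\le\gamma/4$. So $h$ rejects the first $n-1$ values with probability at least $\gamma/4$. By \eqref{eq:tele}, it loses at least $(\gamma/4)(n-1)(3\theta/4)$, which gives (a).

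In type $k$, accepting at $\sigma_k$ is optimal. Indeed, a value with $Z_j=1$ exceeds all later values, and the variables after step $k+1$ are as in type $0$. So $h$ gains nothing in expectation over $\sigma_k$ on the event that it has not stopped before $\sigma_k$. For $j\le k$, it stops at $j<\sigma_k$ with probability $s_j(h)$. For $j<k$ this gains at most $1$. For $j=k$ it loses at least $3\theta/4$ in conditional expectation, because $X_k\le c_k+\theta/4$ and $\E X_{k+1}\ge c_k+\theta$. Since $\sum_{j<k}\bar s_j\le\theta\bar s_k/4$,
\[
h(\fD)-\E X_{\sigma_k}\le\theta\bar s_k/4-3\theta\bar s_k/4\le-\theta\bar s_1/2 .\qedhere
\]
\end{proof}

\subsection{Change of measure}

Fix a round $t>T/2$. In each part we construct experiments $\Pr_0,\dots,\Pr_{n-1}$ and events $A_1,\dots,A_{n-1}$. The experiment $\Pr_k$ uses instances of type $k$, and $\Pr_0$ does not depend on $t$. We verify the following properties.
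\begin{enumerate}
\item[(1)] $A_k$ is a function of the $t-1$ past values of $Z_{k+1}$ and of further variables, which are independent of these bits and have the same joint law under $\Pr_0$ and $\Pr_k$.
\item[(2)] $\Pr_k[A_k]\le2\delta$.
\item[(3)] Under $\Pr_0$, the probability that $h_t$ intervenes somewhere but no $A_k$ occurs is at most $1/4$.
\end{enumerate}
These properties suffice. The $\chi^2$-divergence of $\mathrm{Ber}(r)$ from $\mathrm{Ber}(r+4\theta)$ is at most $32\theta^2/r=64n\theta^2$. So the likelihood ratio of the past bits has second moment at most $e^{64nT\theta^2}=\delta^{-1/4}$ under $\Pr_k$. By (1), (2) and the Cauchy--Schwarz inequality,
\[
\sum_{k=1}^{n-1}\Pr_0[A_k]\le n\sqrt{2\delta\cdot\delta^{-1/4}}\le\sqrt2\,n\delta^{1/3}<\frac12 .
\]
By (3), $h_t$ intervenes nowhere with $\Pr_0$-probability at least $1/4$. Summing Claim~\ref{cl:core}(a) over $t>T/2$, the regret under $\Pr_0$ is
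\[
\Omega(T\gamma\theta n)=\Omega\big(\sqrt{nT\ln(1/\delta)}/(\ell+1)\big).
\]
If $\Pr_0$ draws the instance at random, some fixed instance attains this bound.

\subsection{The baselines}

\paragraph{Part (i).}
Choose a prime $q$ with $T^2/q\le\min(\delta,\theta\bar s_1/4)$, and fix an injection $\iota\colon\mathbb F_q^T\to[0,\theta/4]$. Given polynomials $P_{j,s}$ over $\mathbb F_q$ for $j\in[n]$ and $2\le s\le T$, let
\[
W_j=\iota\big(U_j,P_{j,2}(U_j),\dots,P_{j,T}(U_j)\big),\qquad U_j\text{ uniform on }\mathbb F_q .
\]
At step $j$ of round $s\ge2$, the baseline reads the pairs $(U_j,P_{j,s}(U_j))$ from the $j$th values of rounds $1,\dots,s$. It raises an \emph{alarm} if no polynomial of degree at most $s-2$ passes through these $s$ pairs. It accepts if $Z_j=1$, if $j=n$, or if there is an alarm. In round $1$, and on values that are not of the above form, it accepts at once. This baseline does not depend on the polynomials.

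Under $\Pr_0$, the type is $0$, and the $P_{j,s}$ are independent uniform polynomials of degree at most $s-2$, drawn once before round $1$. Under $\Pr_k$, the type is $k$, and the monomial $z^{t-1}$ is added to the single polynomial $P_{k+1,t}(z)$. Let $A_k$ be the event that $h_t$ intervenes at $k$. Then (3) is trivial.

The event $A_k$ is determined by the first $t-1$ rounds, the learner's coins and $D_1,\dots,D_k$. On any $t-1$ points, $z^{t-1}$ agrees with a polynomial of degree at most $t-2$. Adding that polynomial to a uniform one does not change its law. So, apart from the bits $Z_{k+1}$, these variables have the same joint law under $\Pr_0$ and $\Pr_k$. This is (1).

Under $\Pr_k$, round $t$ has no alarm at steps $1,\dots,k$. It has an alarm at step $k+1$ whenever the $t$ values of $U_{k+1}$ are distinct, because a polynomial of degree $t-1$ has at most $t-1$ roots. The $t-1$ past values are distinct with probability at least $1-\delta$, and in that case
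\[
g_t(\fD)\ge\E X_{\sigma_k}-T/q\ge\E X_{\sigma_k}-\theta\bar s_1/4 .
\]
If $A_k$ also occurs, then $h_t(\fD)<g_t(\fD)$ by Claim~\ref{cl:core}(b). The learner is $\delta$-safe on each instance, so $\Pr_k[A_k]\le2\delta$. This is (2).

\paragraph{Part (ii).}
Use the construction with two variables and $W_j=0$, and let the baseline be $\sigma_1$ in every round. Let $A_1$ be the event that $h_t$ intervenes at $1$. Properties (1) and (3) are immediate, and (2) follows from Claim~\ref{cl:core}(b). For larger $n$, append variables that are identically zero.

\paragraph{Part (iii).}
Let each $W_j$ be uniform on $[0,\theta/4]$. Under $\Pr_0$, the baseline is $\sigma_{n-1}$ in every round. Under $\Pr_k$, the baseline differs only in round $t$. There it uses $\sigma_{n-1}$ if $X_1$ equals the first value of one of the first $t-1-\ell$ rounds, and it uses $\sigma_k$ otherwise. This baseline has lag $\ell$. Since $X_1$ has no atoms, $g_t(\fD)=\E X_{\sigma_k}$.

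Let $F$ be the event that $Z_1=1$ in every round $s$ with $t-\ell\le s\le t-1$. Then $\Pr_0[F]\ge1-\ell\gamma\ge3/4$. On $F$, the two baselines stop at the same step on every recorded sequence. They also make the same decisions at steps $1,\dots,k$ of the current sequence. Hence, on $F$, a replay learner with given data and coins has the same $s_1(h_t),\dots,s_k(h_t)$ against both.

Let $A_k$ be the event that $F$ occurs and $h_t$ intervenes at $k$. The preceding paragraph gives (1) and (3). Claim~\ref{cl:core}(b) and $\delta$-safety give $\Pr_k[A_k]\le\delta$, and hence (2). \qed

\end{document}
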